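# Universal consistency of local polynomial kernel regression estimates of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial kernel estimates whose degree may increase with the sample size are studied without assumptions on the design distribution. For products of a symmetric log-concave kernel $k$, the truncated estimate is shown to be weakly universally consistent if and only if the degree stays bounded or $k$ satisfies a tail condition. The condition is $\log(1/k(t))=O(t\log t)$ in dimension one and $\log(1/k(t))=O(t)$ in higher dimensions. It also characterizes the kernels whose smoother matrices are bounded uniformly in the design and the degree. For the Gaussian kernel and for compactly supported kernels, arbitrarily slow growth of the degree leads to divergence, even with noiseless observations of a continuous function.

*Key words and phrases:* Growing degree, local polynomial kernel estimates, orthogonal polynomials, smoother matrix, universal consistency.

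## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$. An estimate $m_n$ of $m$ is computed from independent copies $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ of $(X,Y)$. We judge it by its excess prediction risk, which is the $L_2$ error $\int|m_n-m|^2d\mu$.

### 1.2 *Universal consistency*

If the expected $L_2$ error vanishes in the limit for every such distribution, the estimate is **weakly universally consistent**. This property was established for nearest neighbor estimates by Stone (1977), and for kernel estimates by Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

For truncated least squares estimates, the dimension and the approximation power of the fitted space are all that matters (Györfi *et al.* (2002), Chapters 10 and 11). Thus polynomials fitted on the cells of a partition may have a degree which tends to infinity.

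### 1.3 *Local polynomial kernel estimates*

Let $\mathcal F_M$ be the space of polynomials on $\mathbb R^d$ of degree at most $M$ in each variable. Given a kernel $K$, a bandwidth $h_n$ and a degree $M_n$, put

$$m_n(x)=\hat p_x(x),\qquad \hat p_x\in\arg\min_{p\in\mathcal F_{M_n}}\sum_{i=1}^n|Y_i-p(X_i)|^2K\Big(\frac{X_i-x}{h_n}\Big).\tag{1.1}$$

Any measurable choice of the minimizer is allowed.

An example of Devroye, reported in Kohler (2002), shows that the expected $L_2$ error of (1.1) can be infinite. Kohler obtained weak and strong universal consistency by bounding the coefficients of $p$ and discarding the estimate outside a growing cube. His degree is fixed, and so is the degree in later consistency results such as Dony *et al.* (2006) and Linke *et al.* (2022).

A fixed degree limits the amount of smoothness that the estimate can exploit. Fan and Gijbels (1995) therefore select the degree from the data, and Hall and Racine (2015) allow it to be unbounded. Their analyses are not distribution-free.

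### 1.4 *Main results*

We ask whether a moving window, like a partition, tolerates a slowly growing degree for all distributions. To our knowledge this has not been studied. We answer the question for every product of a symmetric log-concave kernel.

For the naive, Epanechnikov, tricube and Gaussian kernels the answer is no, however slowly the degree grows. For the Laplace and logistic kernels it is yes, and $(M_n+1)^d$ may grow almost as fast as $nh_n^d$. The boundary is at tails $e^{-ct\log t}$ if $d=1$, and at tails $e^{-ct}$ if $d\ge2$.

### 1.5 *Main idea in the proof*

The estimate uses a different orthogonal projection at each point. If $\log k$ is Lipschitz, the derivatives of these projections with respect to the center of the window are bounded independently of the degree. The standard Sobolev bound for a supremum then controls the smoother.

On the line one gains a logarithm, because polynomial projections commute with multiplication by a rational function up to an operator of bounded rank. This is a form of the Christoffel–Darboux formula (see Simon (2008)). We pass from the smoother to the $L_2$ error by a leave-one-out argument with leverages, as in Forster and Warmuth (2002) and Mourtada *et al.* (2021).

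With lighter tails, a small shift of the window switches distant design points on or off, and each active point uses up one degree of freedom. The effective degree can then be prescribed separately at each point of a cluster. The smoother thus reproduces a maximal partial sum of an orthogonal polynomial expansion, which can be large. Splitting each design point into a close pair turns this into a large error on most of the design.

### 1.6 *Notation*

$\mathcal P_N$ is the space of univariate polynomials of degree at most $N$, with $\mathcal P_N=\{0\}$ for $N<0$. We put $D=(M+1)^d$, $D_n=(M_n+1)^d$ and $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$. The indicator of $A$ is $I_A$, and $|A|$ is its cardinality. Constants $c$ may change from line to line. They never depend on the degree, the bandwidth or the design.

### 1.7 *Outline*

Section 2 contains three theorems and Section 3 their proofs. Auxiliary facts on projections are proved in the Appendix.

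## 2. Main results

Throughout, $\phi:\mathbb R\to[0,\infty]$ is even, convex and finite near zero, with $\phi(0)=0$ and $\phi(t)\to\infty$ as $t\to\infty$. We set

$$k=e^{-\phi},\qquad K(u)=\prod_{j=1}^dk(u^{(j)}).$$

Either $k>0$ everywhere or $k$ has compact support, and $K$ is continuous off the boundary of its support. There are $b_0,t_0,\kappa>0$ with

$$b_0I_{[-t_0,t_0]^d}(u)\le K(u)\le ce^{-3\kappa\|u\|}.\tag{2.1}$$

The tail condition is that, as $t\to\infty$,

$$\phi(t)=O(t\log t)\quad\text{if }d=1,\qquad\qquad\phi(t)=O(t)\quad\text{if }d\ge2.\tag{2.2}$$

It fails whenever $k$ has compact support.

A *design* $\nu$ is a finite family of points $x_i\in\mathbb R^d$, repetitions allowed, with weights $a_i>0$. A function on the design is a vector $(f_i)$. We write $f(x_i)$ for $f_i$ and $\int f\,d\nu$ for $\sum a_if_i$. The *smoother* $S$ is defined at design points $x$ by

$$Sf(x)=p_x(x),\qquad p_x\in\arg\min_{p\in\mathcal F_M}\int|f(z)-p(z)|^2K\Big(\frac{z-x}h\Big)\nu(dz).$$

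This value is unique because $x$ itself has positive weight. Let $\Lambda_M$ be the supremum over all designs of the norm of $S$ on $L_2(\nu)$. By scaling, it does not depend on $h$.

**THEOREM 2.1.** a) *We have $\Lambda_M^2\le c(M+1)^d$. For $k=I_{[-1,1]}$ we also have $\Lambda_M^2\ge(M+1)^d/12$.*

b) *$\sup_M\Lambda_M<\infty$ if and only if (2.2) holds.*

**THEOREM 2.2.** *Assume that*

$$h_n\to0,\quad A_n\to\infty,\quad\beta_n\to\infty,\quad\frac{A_n^d\beta_n^2D_n\log n}{nh_n^d}\to0.\tag{2.3}$$

*Define $m_n$ by (1.1) and put $\bar m_n=T_{\beta_n}m_n\cdot I_{[-A_n,A_n]^d}$. Then $\bar m_n$ is weakly universally consistent if and only if $(M_n)$ is bounded or (2.2) holds.*

When consistency fails, it fails for most distributions in the sense of Baire. Let $\mathcal X$ be the set of pairs $(\mu,m)$, where $\mu$ is a probability measure and $m$ a continuous function on $[0,1]^d$. The Prokhorov metric and the supremum norm make $\mathcal X$ a complete metric space.

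**THEOREM 2.3.** *Assume that (2.2) fails, $(M_n)$ is unbounded, $h_n\to0$ and $D_n\log n/n\to0$. Then for all $(\mu,m)$ in a dense $G_\delta$ subset of $\mathcal X$ the following holds. If $X$ has law $\mu$ and $Y=m(X)$, then along a subsequence*

$$|m_n(X)|\to\infty\quad\text{in probability.}$$

*Remark 1.* The kernel $k(t)=(1+|t|)^{-|t|}$ admits a growing degree in dimension one and in no other dimension. The kernels $\exp(-|t|^\alpha)$ with $\alpha>1$ never do.

*Remark 2.* In Theorem 2.3 the $L_2$ errors of $m_n$ and $\bar m_n$ tend to infinity in probability along the subsequence, so almost sure consistency fails too. The proof also applies to the radial kernels $k(\|u\|)$, including the naive and Epanechnikov kernels covered by Kohler (2002).

*Remark 3.* A generic $\mu$ is singular, and Theorem 2.3 makes no claim about designs with a density. We also do not claim almost sure convergence under (2.2).

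## 3. Proofs

For a design point $x$ put, with $0/0=0$,

$$\lambda(x)=\sup_{p\in\mathcal F_M}\frac{p(x)^2}{\int p(z)^2K((z-x)/h)\,\nu(dz)}.$$

This is the reciprocal of a Christoffel function.

**LEMMA 3.1.** a) $|Sf(x)|^2\le\lambda(x)\int f(z)^2K((z-x)/h)\,\nu(dz)$.

b) *$\int_Q\lambda\,d\nu\le D/b_0$ for every axis-parallel cube $Q$ of side $t_0h$.*

c) *$\int\lambda(x)e^{-\kappa\|z-x\|/h}\nu(dx)\le cD$ for every $z$.*

d) *If all weights equal one, then $\sum_jS_{ij}^2\le S_{ii}=\lambda(x_i)\le1$.*

PROOF. Part a) holds because projections do not increase norms. For b), take an orthonormal basis $(p_j)$ of the restriction of $\mathcal F_M$ to $L_2(Q,\nu)$. By (2.1) and the Cauchy–Schwarz inequality, $\lambda\le b_0^{-1}\sum_jp_j^2$ on $Q$. Summing b) over a grid of cubes gives c).

For d), put $K_{ij}=K((x_j-x_i)/h)$. For fixed $i$, let $P$ be the Euclidean projection onto $\{(K_{ij}^{1/2}p(x_j))_j:p\in\mathcal F_M\}$. Then $S_{ij}=P_{ij}K_{ij}^{1/2}$ and $\sum_jP_{ij}^2=P_{ii}=\lambda(x_i)$. Now use $K_{ij}\le K_{ii}=1$. □

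PROOF OF THEOREM 2.1. Take $h=1$. The necessity of (2.2) is deferred to the end of this section.

*In the first step we prove a).* The upper bound follows from Lemma 3.1 a) and c).

For the lower bound let $d=1$, $J=\lfloor M/3\rfloor+1$, and let $\eta>0$ be small. Take the points $z_i=i\eta$ for $1\le i\le J$, and the point $z_0=-1+(J+1)\eta$ with weight $a_0=1$. Let $f$ be the indicator of $z_0$.

For each $1\le i<J$ add two points $-1+\eta\zeta$ and three points $1+\eta\zeta$, with fixed distinct $\zeta\in(i,i+1)$. Also add $M-3(J-1)$ fixed points of $(0,1)$. The window of $z_i$ contains $M-J+i$ added points. Let $q_i$ be the monic polynomial with these zeros. As the weights of the added points tend to infinity, the fit in this window tends to the fit on $z_0,\dots,z_J$ from $q_i\mathcal P_{J-i}$.

This space has the basis $p_{ij}(z)=q_i(z)\prod_{l>j}(z-z_l)$, $i\le j\le J$. As $\eta\to0$,

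$$|p_{ij}(z_0)|\asymp\eta^{2(J-i)},\qquad|p_{ij}(z_l)|\asymp\eta^{J-j}\quad(1\le l\le j).$$

Give $z_i$ the weight $a_i=p_{ii}(z_0)^2/p_{ii}(z_i)^2\asymp\eta^{2(J-i)}$. After normalization, the vector $(a_l^{1/2}p_{ij}(z_l))_{l=0}^J$ tends to the unit vector $e_j$ if $j>i$, and to $e_0\pm e_i$ if $j=i$. By Lemma A.1 a), $a_i|Sf(z_i)|^2\to1/4$. Hence $\Lambda_M^2\ge J/4\ge(M+1)/12$.

For $d\ge2$, the restriction of $\mathcal F_M$ to the curve $(t,\epsilon t^{M+1},\dots,\epsilon t^{(M+1)^{d-1}})$ is $\mathcal P_{D-1}$. Place the univariate design for degree $D-1$ on this curve. For small $\epsilon>0$ the windows contain the same points as before.

*In the second step we bound $\Lambda_M$ when $\phi(t)=O(t)$.* By convexity, $\phi$ is Lipschitz. Mollification approximates $\phi$ uniformly without increasing its Lipschitz constant, so by Lemma A.1 a) we may take $\phi$ smooth.

Put $w_u(z)=K(z-u)$, and let $\Pi_u$ be the projection onto $\mathcal F_M$ in $L_2(w_u\nu)$. Then $Sf(x)=\Pi_xf(x)$. Lemma A.1 b) gives

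$$\partial_j\Pi_u=\Pi_u\psi_j(\mathrm{Id}-\Pi_u),$$

where $\psi_j$ is multiplication by the bounded function $\phi'(z^{(j)}-u^{(j)})$. It depends on $u$ only through $u^{(j)}$. Hence all $\partial^\alpha\Pi_u$ with $\alpha\in\{0,1\}^d$ have norm at most $c$ on $L_2(w_u\nu)$.

On a unit cube $Q$ we have $w_u\ge k(1)^d$ for $u\in Q$. So Lemma A.1 c) yields

$$\int_Q|Sf|^2d\nu\le2^d\sum_\alpha\int_Q\int_Q|\partial^\alpha\Pi_uf|^2d\nu\,du\le c\int_Q\int f^2w_u\,d\nu\,du.$$

Sum over a grid of cubes and use $\int K(u)\,du<\infty$.

*In the third step we prepare the case $d=1$, $\phi(t)=O(t\log t)$.* Convexity gives $|\phi'(t)|\le c\log(2+|t|)$. For $u\in[0,1]$ define

$$v_u=w_u\ \text{ on }[-2,2],\qquad v_u=w_0\ \text{ elsewhere}.$$

Then $|\partial_u\log v_u|\le c$, so the norms $\|\cdot\|_u$ of $L_2(v_u\nu)$ are uniformly equivalent. There is an integer $r\ge1$, depending only on $k$, such that

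$$\sigma\le w_u/v_u\le1/\sigma,\qquad\sigma(z)=(1+z^2)^{-r}.\tag{3.1}$$

Let $P_u$ be the projection onto $\mathcal P_M$ in $L_2(v_u\nu)$, and put $C_u=\sigma P_u-P_u\sigma$. We claim that there is a function $\gamma$ such that, for all $g$, all $u\in[0,1]$ and all design points $x\in[0,1]$,

$$|C_ug(x)|\le\gamma(x)\|C_ug\|_u,\qquad\int_{[0,1]}\gamma^2d\nu\le c.\tag{3.2}$$

Consider the spaces

$$V^-=\sigma^{-1}\mathcal P_{M-2r}\subseteq\mathcal P_M\subseteq V^+=\sigma\mathcal P_{M+2r}.$$

We have $C_ug\in V^+$. For $p\in\mathcal P_{M-2r}$, both $\langle\sigma P_ug,p/\sigma\rangle_u$ and $\langle P_u(\sigma g),p/\sigma\rangle_u$ equal $\langle g,p\rangle_u$. So $C_ug$ is orthogonal to $V^-$. Therefore $C_u=R_uC_u$, where $R_u$ is the difference of the projections onto $V^+$ and $V^-$ in $L_2(v_u\nu)$.

The projection $R_u$ has rank at most $4r$. Its derivative $R_u'=R_u'R_u+R_uR_u'$ has rank at most $8r$, and norm at most $c$ by Lemma A.1 b). Both operators thus have Hilbert–Schmidt norm at most $c$ on $L_2(v_0\nu)$. Let $(e_j)$ be an orthonormal basis of that space and put

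$$\gamma(x)^2=c\sum_j\int_0^1\big(|R_ue_j(x)|^2+|R_u'e_j(x)|^2\big)\,du.$$

Lemma A.1 c) and the Cauchy–Schwarz inequality give $|R_ug(x)|\le\gamma(x)\|g\|_u$ for all $g$. Since $v_0\ge k(1)$ on $[0,1]$, the claim (3.2) follows.

*In the fourth step we complete the case $d=1$.* Put $F^2=\int f^2\sup_{0\le u\le1}w_u\,d\nu$. As in the second step,

$$\int_{[0,1]}\sup_{0\le u\le1}|P_uf|^2d\nu\le cF^2.\tag{3.3}$$

Fix $u$ and let $g=(w_u/v_u-1)(f-\Pi_uf)$. This function vanishes on $[-2,2]$. The normal equations for $\Pi_uf$ say that $P_u((w_u/v_u)(f-\Pi_uf))=0$. Hence

$$\Pi_uf-P_uf=P_ug.$$

By (3.1),

$$\|\sigma g\|_u^2\le\int\sigma^2\Big(\frac{w_u}{v_u}+\frac{v_u}{w_u}\Big)|f-\Pi_uf|^2w_u\,d\nu\le2F^2,$$

and $\|\sigma P_ug\|_u\le\|\sigma\Pi_uf\|_u+\|P_uf\|_u\le2F$. Thus $\|C_ug\|_u\le4F$.

For $x\in[0,1]$ let $g_x=\sigma g/(\sigma(x)-\sigma)$ outside $[-2,2]$, and $g_x=0$ inside. The denominator is at least $2^{-r}-5^{-r}$, so $\|C_ug_x\|_u\le2\|g_x\|_u\le cF$. Moreover $C_ug_x(x)=P_u(\sigma g)(x)$. Therefore

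$$\sigma(x)P_ug(x)=C_ug(x)+C_ug_x(x),$$

and (3.2) gives $|\Pi_uf(x)|\le|P_uf(x)|+c\gamma(x)F$.

Take $u=x$ and use (3.2) and (3.3) to get $\int_{[0,1]}|Sf|^2d\nu\le cF^2$. The corresponding bounds for the intervals $[j,j+1]$ can be summed, because $\sum_{j\in\mathbb Z}\sup_{j\le u\le j+1}k(z-u)\le c$. □

PROOF OF THEOREM 2.2. Necessity follows from Theorem 2.3, which is proved below. For sufficiency, by the bounds just obtained, it is enough to show:

$$\text{(2.3) and }\Lambda:=\sup_n\Lambda_{M_n}<\infty\text{ imply weak universal consistency.}\tag{3.4}$$

Put $(X_0,Y_0)=(X,Y)$ and $\mathbf Y=(Y_0,\dots,Y_n)$. Let $S$ be the smoother of $X_0,\dots,X_n$ with unit weights. Write $\ell=S_{00}$ and $Q_n=[-A_n,A_n]^d$. Exchangeability and Lemma 3.1 b) give

$$\beta_n^2\,\mathbf E\{\ell I_{Q_n}(X)\}\le c\,\frac{\beta_n^2A_n^dD_n}{nh_n^d}\to0.\tag{3.5}$$

Since $\ell\le1$, also $\mathbf E\ell\to0$.

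*In the first step we show $\mathbf E|(S\mathbf Y)_0-m(X)|^2\to0$.* Let $\epsilon>0$. Trigonometric polynomials with real frequencies are dense in $L_2(\mu)$, by the uniqueness theorem for Fourier transforms. Choose one, $g$, within $\epsilon$ of $m$. Choose $\beta$ with $\mathbf E|Y-T_\beta Y|^2\le\epsilon^2$. Then

$$Y_i=g(X_i)+\xi_i+\zeta_i,\qquad\xi_i=T_\beta Y_i-\mathbf E\{T_\beta Y_i\mid X_i\},\qquad\mathbf E\zeta_i^2\le4\epsilon^2.$$

By exchangeability, $\mathbf E(S\zeta)_0^2\le4\Lambda^2\epsilon^2$. Given the design, the $\xi_i$ are independent and centered. So Lemma 3.1 d) gives $\mathbf E(S\xi)_0^2\le\beta^2\mathbf E\ell\to0$.

Let $p$ be the Taylor polynomial of $g$ at $x$ of total degree $M=M_n$. With constants $c_g$ and $\omega$ depending on $g$,

$$|g(z)-p(z)|\le c_g\frac{(\omega\|z-x\|)^{M+1}}{(M+1)!}\le c_g\Big(\frac{\omega h_n}\kappa\Big)^{M+1}e^{\kappa\|z-x\|/h_n}.$$

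The smoother reproduces $p$. By (2.1), Lemma 3.1 a), c) and exchangeability,

$$\mathbf E|(Sg)_0-g(X)|^2\le c\,c_g^2\sup_{M\ge0}(M+1)^d(\omega h_n/\kappa)^{2M+2}\to0.$$

Since $\epsilon$ was arbitrary, the assertion follows.

*In the second step we remove the observation $(X_0,Y_0)$.* If $Y_0$ is replaced by $m_n(X)$, then $\hat p_X$ also minimizes the criterion with $n+1$ points. Hence $m_n(X)=(S\mathbf Y)_0+\ell(m_n(X)-Y)$, that is,

$$(1-\ell)(m_n(X)-m(X))=(S\mathbf Y)_0-m(X)-\ell(Y-m(X)).$$

It follows that

$$\begin{aligned}|\bar m_n(X)-m(X)|\le{}&2|(S\mathbf Y)_0-m(X)|+2\ell|Y-m(X)|+|T_{\beta_n}m(X)-m(X)|\\&+(\beta_n+|m(X)|)I_{\{\ell>1/2,\,X\in Q_n\}}+|m(X)|I_{\{X\notin Q_n\}}.\end{aligned}$$

Each term tends to zero in mean square, by the first step, (3.5) and dominated convergence. □

The next lemma provides the finite configuration behind Theorem 2.3.

**LEMMA 3.2.** *Suppose that (2.2) fails, and let $\Gamma>0$. There are disjoint finite sets $Z,Z'\subset\mathbb R^d$, weights $a_z>0$ and a function $g$ on $Z$, and an integer $N\ge0$ with the following properties.*

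(i) *The points of $Z\cup Z'$ have distinct last coordinates, and $Z'=\emptyset$ if $k>0$. For $x\in Z$, the point $z-x$ is in the interior of $\operatorname{supp}K$ if $z\in Z$, and is not on its boundary if $z\in Z'$.*

(ii) *For $x\in Z$, the space*

$$V_x=\{q\in\mathcal P_N:q(z^{(d)})=0\text{ for all }z\in Z'\text{ with }K(z-x)>0\}$$

*has dimension between $1$ and $|Z|$. Consequently a unique $q_x\in V_x$ minimizes*

$$\sum_{z\in Z}a_zK(z-x)|g(z)-q(z^{(d)})|^2.$$

(iii) *With $g^*(x)=q_x(x^{(d)})$ we have $\sum_Za_zg(z)^2=1$ and $\sum_Za_zg^*(z)^2>\Gamma$.*

PROOF. Lemma A.2 gives points $t_1<\dots<t_J$, weights $a_i$, a function $g$ of norm one and degrees $N_i<J$ such that

$$\sum_ia_i|P^{N_i}g(t_i)|^2>\Gamma.\tag{3.6}$$

Move $t_i$, with its weight and value, to $\xi_i=\eta t_i$. This does not change the projections $P^{N_i}$.

We add points which we call *gates*. If $N_i>N_{i+1}$, add $N_i-N_{i+1}$ right gates $L+\eta\zeta$. Otherwise add $N_{i+1}-N_i$ left gates $-L+\eta\zeta$. Here the $\zeta$ are fixed distinct numbers in $(t_i,t_{i+1})$.

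Call a gate *active for $i$* if its distance from $\xi_i$ is less than $L$. When $i$ increases to $i+1$, the corresponding right gates become active, or the corresponding left gates cease to be active. So the sum of $N_i$ and the number of gates active for $i$ is a constant. This constant is $N$.

*Case 1: $k$ has compact support.* Let $[-L,L]$ be the support. Place all points on the last axis, and let $Z$ consist of the $\xi_i$ and $Z'$ of the gates. Then $V_{\xi_i}=\rho_i\mathcal P_{N_i}$, where $\rho_i(0)=1$ and the zeros of $\rho_i$ are the active gates. As $\eta\to0$, both $\rho_i(\xi_j)$ and $k(\xi_j-\xi_i)$ tend to one. Hence $g^*(\xi_i)\to P^{N_i}g(t_i)$, and (3.6) gives (iii).

*Case 2: $k>0$.* Fix $\eta$ so small that (3.6) remains true when the $i$-th projection uses the weights $a_jk(\xi_j-\xi_i)$. There is $s>0$ such that, for all large $L$, active gates have distance at most $L-s$ and the others at least $L+s$.

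We use the positions $\pm L+\eta\zeta$ of the gates when evaluating the kernel, and positions $\pm R+\eta\zeta$ when evaluating polynomials. There are arbitrarily large $R$ and $L$ with

$$k(L-s)/k(L+s)\ge R^{4N+2},\qquad\text{and }R=L\text{ if }d=1.\tag{3.7}$$

Indeed, convexity gives $\phi(L+s)-\phi(L-s)\ge s\phi(L)/L$. Since (2.2) fails, the right side is unbounded. If $d=1$, it remains unbounded after division by $\log L$.

Give every gate the value $g=0$ and the weight $R^{2N+1}/k(L-s)$. In the fit at $\xi_i$, the total weight of a gate, including the kernel factor, is at least $R^{2N+1}$ if it is active. Otherwise it is at most $R^{-2N-1}$.

Represent functions by their values times the square roots of the total weights. Define $\rho_i$ as before, using the positions $\pm R+\eta\zeta$. A basis of $\mathcal P_N$ consists of

- the polynomials $\rho_i(t)t^l$ with $0\le l\le N_i$;
- the Lagrange polynomials of the set of active gates, each divided by the square root of the total weight of its gate.

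Before this division, all these polynomials are $O(R^N)$ on the configuration. As $R\to\infty$, the first kind tends to $t^l$ on the $\xi_j$, with vanishing coordinates at all gates. The second kind tends to the unit vectors of the active gates. By Lemma A.1 a), the fitted value at $\xi_i$ tends to that of the fit of degree $N_i$ on the $\xi_j$ alone. So the inequality in (iii) holds for a suitable pair $R,L$, which we now fix.

Let $Z$ consist of all the points, including the gates, so that $N<|Z|$. For $d=1$ we are done, since $R=L$. For $d\ge2$, place a point with kernel position $\xi$ and polynomial position $t$ at $(\xi,0,\dots,0,\epsilon t)$. The space $\mathcal P_N$ is invariant under scaling, and the additional kernel factor tends to one as $\epsilon\to0$. □

PROOF OF THEOREM 2.3. *In the first step we reduce the theorem to a density statement.* Let $O_{n,j}$ be the set of values of $(X,\mathcal D_n)$ for which

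- no $(X_i-X)/h_n$ is on the boundary of $\operatorname{supp}K$,
- the minimizer $\hat p_X$ is unique, and
- $|m_n(X)|>j$.

This set is open. The law of $(X,\mathcal D_n)$ depends weakly continuously on $(\mu,m)$. By the portmanteau theorem,

$$U_j=\big\{(\mu,m):\mathbf P\{(X,\mathcal D_n)\in O_{n,j}\}>1-1/j\text{ for some }n\ge j\big\}$$

is open. Every pair in $\bigcap_jU_j$ has the asserted property. By Baire's theorem it remains to prove that $U_j$ is dense.

Fix $j$, a continuous function $m_0$, and a number $0<\theta<1/(4j)$. Let $\mu_0$ have finitely many atoms $x_1,\dots,x_B\in(0,1)^d$, with masses $\alpha_b>0$ and distinct last coordinates. Such pairs $(\mu_0,m_0)$ are dense. We construct $(\mu,m)\in U_j$ with $\mu$ within $2\theta$ of $\mu_0$ and $\|m-m_0\|_\infty\le\sqrt{2\theta}$.

*In the second step we choose masses.* Put $H=j+1+\|m_0\|_\infty$ and apply Lemma 3.2 with $\Gamma=H^2/\theta^3$. For $z\in Z$ define

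$$\pi_z=\frac\theta2\Big(a_zg(z)^2+\frac1{|Z|}\Big)+(1-\theta)\frac{a_zg^*(z)^2}{\sum_{x\in Z}a_xg^*(x)^2},\qquad s_z=\theta\sqrt{a_z/\pi_z}.$$

Then $\sum\pi_z=1$ and $|s_zg(z)|\le\sqrt{2\theta}$. Call $z$ *large* if $s_z|g^*(z)|>H$. The remaining points satisfy $a_zg^*(z)^2\le\pi_zH^2/\theta^2$. Therefore

$$\sum_{z\text{ not large}}\pi_z\le\theta+\frac{H^2}{\theta^2\Gamma}=2\theta.\tag{3.8}$$

*In the third step we construct $(\mu,m)$.* Let $n$ be large, in a subsequence along which $M=M_n\to\infty$, and write $h=h_n$. The points $y_{b,z}=x_b+hz$ are called *centers* if $z\in Z$ and *gates* if $z\in Z'$. If $k>0$, all centers form one group. Otherwise the centers with the same $b$ form a group.

For each group $G$ choose a product grid with $M+1$ values in each coordinate, sharing no coordinate value with a center or gate. Put it within distance $h$ of a point of $G$, and so close to that point that it is interior to the window of every point of $G$. Delete $N+1+|G|$ points from one grid line parallel to the last axis. The remaining grid points are the *anchors* of $G$.

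By tensor product interpolation, the members of $\mathcal F_M$ which vanish on $G$ and its anchors are exactly

$$\Omega(y)\,q(y^{(d)}),\qquad q\in\mathcal P_N.\tag{3.9}$$

Here $\Omega$ is a product of two factors. The first is the Lagrange polynomial of the chosen line in the first $d-1$ variables, and equals one if $d=1$. The second is the monic polynomial in $y^{(d)}$ of degree $M-N$ which vanishes on $G$ and on the anchors of that line. Thus $\partial_d\Omega\ne0$ on $G$, and $\Omega\neq0$ at the gates.

For small $\delta>0$, replace each center by the pair

$$y_{b,z}^\pm=y_{b,z}\pm\frac{\delta s_z}{\partial_d\Omega(y_{b,z})}\,e_d,$$

where $e_d$ is the last unit vector. Let $\mu$ give mass $(1-\theta)\alpha_b\pi_z/2$ to each of $y^\pm_{b,z}$, and spread the mass $\theta$ uniformly over the gates and anchors. Choose a continuous $f$ with $\|f\|_\infty\le\sqrt{2\theta}$ which vanishes at the gates and anchors and satisfies $f(y^\pm_{b,z})=\pm s_zg(z)$. Put $m=m_0+f$. For large $n$ and then small $\delta$, the pair $(\mu,m)$ is as close to $(\mu_0,m_0)$ as required.

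Let $E_n$ be the event that every gate and anchor occurs in the sample, and that the relative frequency of each $y^\pm_{b,z}$ is within $n^{-1/3}$ of its mass. Its probability does not depend on $\delta$. The number of pairs is fixed, and there are at most $B(D_n+|Z'|)=o(n/\log n)$ gates and anchors. Chebyshev's inequality and a union bound give $\mathbf P(E_n)\to1$.

*In the fourth step we let $\delta\to0$ with $n$ fixed.* Fix frequencies compatible with $E_n$, and consider the fit at $y^\pm_{b,x}$ with $x\in Z$. For small $\delta$, the points of positive weight are the pairs and anchors of its group, and the gates $y_{b,z}$ with $K(z-x)>0$. No design point is on the boundary of the window.

From now on write $q$ in the variable $t(y)=(y^{(d)}-x_b^{(d)})/h$. The centers of the group, its anchors and these gates are $D-\dim V_x$ points in all. By (3.9), the polynomials vanishing on them form the space $\Omega V_x$. So these points admit Lagrange polynomials in $\mathcal F_M$. Complete them to a basis by $\delta^{-1}\Omega q$, with $q$ in a basis of $V_x$.

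As $\delta\to0$, each Lagrange polynomial tends to the indicator of one pair, anchor or gate. The polynomial $\delta^{-1}\Omega q$ tends to $\pm s_zq(t(y_{b',z}))$ at $y^\pm_{b',z}$ and vanishes at the other points of positive weight. By Lemma 3.2 (ii), these limits are linearly independent. Hence the minimizer is unique for small $\delta$, and by Lemma A.1 a) the fit converges to the fit from the limit space.

In the limit space each pair has a free additive constant, which we write as $m_0(y_{b',z})+\tau$. Let $\omega^\pm$ be the relative frequencies of the two points times their limiting kernel factor, and put $\Delta=s_z(g(z)-q(t(y_{b',z})))$. The pair contributes

$$\min_\tau\{\omega^+(\Delta-\tau)^2+\omega^-(\Delta+\tau)^2\}=\frac{4\omega^+\omega^-}{\omega^++\omega^-}\Delta^2,$$

and the minimum is attained at $\tau=\Delta(\omega^+-\omega^-)/(\omega^++\omega^-)$. Gates and anchors contribute nothing. Since $\pi_zs_z^2=\theta^2a_z$, the limiting $q\in V_x$ minimizes

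$$\sum_{b',z}(1+o(1))\,\alpha_{b'}a_z\,K\Big(\frac{y_{b',z}-y_{b,x}}h\Big)\,|g(z)-q(t(y_{b',z}))|^2.\tag{3.10}$$

The sum extends over the group. The $o(1)$ terms do not depend on $q$, and they tend to zero as $n\to\infty$ uniformly on $E_n$.

*In the fifth step we choose $n$ and $\delta$.* The space $V_x$ does not depend on $n$. By (2.1), the terms of (3.10) with $b'\ne b$ have coefficients $O(h^{-2N}e^{-\kappa\|x_{b'}-x_b\|/h})$, which tend to zero. The other terms tend to $\alpha_b$ times the strictly convex criterion of Lemma 3.2 (ii). Hence $q\to q_x$, and $\tau\to0$ for the pair $y^\pm_{b,x}$. Uniformly on $E_n$ we obtain

$$\lim_{\delta\to0}m_n(y^\pm_{b,x})=m_0(x_b)\pm s_xg^*(x)+o(1).$$

For large $x$ the leading term exceeds $j+1$ in modulus.

Fix a sufficiently large $n\ge j$ with $\mathbf P(E_n)>1-\theta$. There are only finitely many frequency vectors, so one small $\delta$ works for all of them. By (3.8),

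$$\mathbf P\{(X,\mathcal D_n)\in O_{n,j}\}\ge(1-\theta)^2(1-2\theta)>1-1/j.$$

Thus $(\mu,m)\in U_j$. □

END OF THE PROOF OF THEOREM 2.1. Suppose that $\sup_M\Lambda_M<\infty$. Choose sequences which satisfy (2.3) and $M_n\to\infty$. By (3.4), $\bar m_n$ is weakly universally consistent. By Theorem 2.3 this is possible only if (2.2) holds. □

## Appendix

### A. Some results on orthogonal projections

The first lemma collects standard facts. Its projections act on functions on a fixed finite set, with weighted Euclidean inner products.

**LEMMA A.1.** a) *If finitely many vectors converge to linearly independent limits, and the weights converge to positive limits, then the projections onto their spans converge to the projection onto the span of the limits.*

b) *Let $P_u$ be the projection onto a fixed space for positive weights $w_u$ which are Lipschitz in $u\in[0,1]$. Then $P_u$ is Lipschitz, and $P_u'=P_u(\partial_u\log w_u)(\mathrm{Id}-P_u)$ almost everywhere.*

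c) *A Lipschitz function $F$ satisfies $\sup_{[0,1]}|F|^2\le2\int_0^1(|F|^2+|F'|^2)\,du$. A smooth function on a unit cube $Q$ satisfies $\sup_Q|F|^2\le2^d\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha F|^2du$.*

PROOF. Part a) and the Lipschitz property in b) follow by expressing the projection through the inverse Gram matrix. The formula in b) follows by differentiating the normal equations. For c), use $\sup|F|\le\int|F|+\int|F'|$ in each variable. □

For general orthonormal systems, the unboundedness of maximal partial sums goes back to Menchoff (1923). Denisov (2026) gives divergence results for polynomials orthogonal on the circle. We need only the following finite version on the line.

**LEMMA A.2.** *For every $J$ there are a measure with $J$ atoms on $\mathbb R$ and a function $g$ of norm one in its $L_2$ space such that the projections $P^N$ onto $\mathcal P_N$ satisfy*

$$\Big\|\max_{0\le N<J}|P^Ng|\Big\|^2\ge\frac18\sum_{l=1}^J\frac1l.$$

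PROOF. The case $J=1$ is clear. Given an example with $J$ atoms, let $p_0,\dots,p_{J-1}$ be its orthonormal polynomials, and choose $i$ with $\langle g,p_i\rangle^2\ge1/J$. Add an atom at $R$ with weight $p_i(R)^{-2}$, and put $g(R)=0$. Identify a function $f$ isometrically with the pair formed by its old values and the number $f(R)/p_i(R)$.

As $R\to\infty$, the space $\mathcal P_N$ tends to

$$\begin{cases}\mathcal P_N\times\{0\},&N<i,\\ (\mathcal P_{i-1}\times\{0\})+\mathbb R\,(p_i,1),&N=i,\\ \mathcal P_{N-1}\times\mathbb R,&i<N\le J.\end{cases}$$

In the last case this is seen from the polynomials $(1-t/R)p(t)$, $p\in\mathcal P_{N-1}$, and $p_i(R)(t/R)^N$.

By Lemma A.1 a), all the old partial sums reappear on the old atoms in the limit. At the new atom, the choice $N=i$ contributes $\langle g,p_i\rangle^2/4\ge1/(4J)$ to the squared norm. A sufficiently large $R$ completes the induction. □
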